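# A $\sigma^{-6}$ Threshold for Denoising Score Matching with Low-Frequency Fourier Features on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising score matching with random Fourier features has a closed-form solution, and the noise is expected to suppress spurious oscillations of the fitted density. We determine how many features this takes in one dimension. We use a uniform base density and sine–cosine features with frequencies at most $c/\sigma$, where $\sigma$ is a small noise level. This range covers polynomially many random features of any fixed Gaussian kernel.

With at most $c\sigma^{-6}$ features and any ridge parameter fixed in advance, some data set of bounded size in $[-1,1]$ gives a fit at total variation distance at least $0.6$ from the smoothed data. With $C\sigma^{-6}$ features and a small enough ridge, the error is exponentially small for all data in $[-1,1]$. The obstruction comes from the loss: without a ridge, $C\sigma^{-2}\log^2(1/\sigma)$ features already make the Fisher divergence small and can represent the density. Between these two counts, the unregularized fit to three fixed points gives doubly exponentially small mass to a neighbourhood of two of them.

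## 1. Introduction

Score matching [1] estimates a density without computing its normalizing constant. For the kernel exponential family it reduces to a linear system [2], and Random Fourier Features (RFF) [3] make this system small. The resulting models can oscillate where there are few data [4].

Tsimboy, Kapushev, Burnaev and Oseledets [5] combine RFF with denoising score matching [6] and integrate out the noise exactly. They observe that high frequencies enter their solution with a Gaussian damping factor, which they interpret as a penalty on oscillation. They leave a sharp count of the required features open. They also report incorrect component weights on a mixture of uniform distributions.

Earlier theory does not give this count for the fitted *density*. Kernel estimators have guarantees in Fisher divergence, and in stronger distances when the model is well specified [2, 7, 8]. Learning curves for random feature denoisers concern the score error [9]. The lower bounds for RFF in [10] concern spectral approximation of the kernel matrix.

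The closest work shows that the Fisher divergence is insensitive to mixture weights [11], and that poor isoperimetry makes score matching statistically inefficient [12]. Using many noise levels can repair this [13, 14]. These results show that a bad density can have a small loss. They do not say for which model sizes the exact minimizer of the denoising loss is bad.

**Contribution.** We answer this question on the line, for sine–cosine features, Gaussian noise of small standard deviation $\sigma$, a uniform base density and data in $[-1,1]$.

- For frequencies at most $c/\sigma$ and a ridge fixed in advance, worst-case accuracy in total variation requires of order $\sigma^{-6}$ features. With a small enough ridge, this many suffice.
- For RFF of a fixed Gaussian kernel with at most $e^{1/\sigma}$ frequencies, the ridge has its own threshold, $\log(1/\lambda)\asymp\sigma^{-6}\log(1/\sigma)$.
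- Some restriction on the frequencies is necessary. A grid reaching frequency of order $\sigma^{-4}$ succeeds with $O(\sigma^{-4})$ features and a small ridge.

The proof first shows that the ridge estimator is nearly a polynomial projection. This is a quantitative relative of the flat limit of kernel methods [15, 16]. It then shows that the error of this projection spreads into regions without data. The role of complex singularities in Hermite expansions goes back to Hille [17]. The spreading step is in the spirit of Kovrijkine's inequality for functions whose spectrum lies in a few narrow bands [18].

Section 2 defines the estimator, and Section 3 states the bounds. Section 4 applies them to two feature maps, and Section 5 concludes. The proofs are in Appendix A.

## 2. Background

### 2.1. Score matching

Let $\mu$ be a probability measure on $[-1,1]$, either an empirical measure or a population law. Put $p=\mu*\mathcal N(0,\sigma^2)$ and $s=p'/p$. Integration by parts shows that the denoising loss $\int(f''+\frac12f'^2)\,p$ equals, up to a constant, the Fisher divergence
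$$J(f)=\frac12\int_{\mathbb R}(f'-s)^2\,p .$$

### 2.2. Random Fourier Features

For frequencies $0<w_1<\dots<w_m$ and $\theta\in\mathbb R^{2m}$, let
$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m\big(\theta_{2j-1}\cos w_jx+\theta_{2j}\sin w_jx\big).$$
This is the sine–cosine form of RFF [3, 19]. The formulas of [5] apply to it, although that paper uses one random phase per frequency. For $\lambda\ge0$, the estimator with a uniform base density on a bounded interval $D$ is
$$\hat\theta=\arg\min_\theta\Big\{J(f_\theta)+\frac\lambda2|\theta|^2\Big\},\qquad \hat f=f_{\hat\theta},\qquad \hat q\propto e^{\hat f}\mathbf 1_D .$$
The minimizer is unique, since the features are linearly independent and $p>0$.

We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$, and $W_1$ for the Wasserstein distance. We also write $\operatorname{osc}=\sup-\inf$. The letters $c,C$ denote positive absolute constants.

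## 3. The Number of Features in Denoising Score Matching

### 3.1. Effective degree

The features and the ridge enter our bounds through one integer. Let
$$\Lambda=\frac1{2m}\sum_{j=1}^m(\sigma w_j)^2e^{-\sigma^2w_j^2}\big(\delta_{\sigma w_j}+\delta_{-\sigma w_j}\big),$$
and let $\nu_n$ be the least $L^2(\Lambda)$ norm of a monic polynomial of degree $n$. The *effective degree* $k$ is the smallest $n\in\{0,\dots,2m-1\}$ such that
$$\lambda\sigma^2\,n!>\nu_n^2 .$$
If there is no such $n$, we put $k=2m$. Thus $k$ does not depend on the data, $k\le2m$, and $k=2m$ for all sufficiently small $\lambda\ge0$.

### 3.2. Error bounds

**Theorem 1.** *There are absolute constants $\varepsilon,c,C>0$ such that the following holds for $\sigma\le c$, every $\lambda\ge0$ and every bounded interval $D$ containing the data.*

*(a) Let $w_m\le c\sigma^{-2}$ and $C\sigma^{-2}\le k\le c\sigma^{-6}$. If $\mu$ is uniform on $\{-\varepsilon,0,1\}$, then*
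$$\hat q\big([-3\varepsilon,3\varepsilon]\big)\le\exp\big(-e^{\varepsilon/\sigma^2}\big),\qquad W_1(\hat q,\mu)\ge\varepsilon .$$

*(b) Let $w_m\le c/\sigma$ and $k\le c\sigma^{-6}$. Then $\mathrm{TV}(\hat q,p)\ge0.6$ for some $\mu$ that is uniform on at most $C$ points of $[-1,1]$.*

*Both statements also hold for a Gaussian base density with variance at least $\sigma^2$ and mean in the convex hull of the data.*

The next theorem shows that the exponent $6$ is exact.

**Theorem 2.** *Let $\sigma\le c$, $w_m\le c\sigma^{-2}$ and $k\ge4\sigma^{-2}$. For every $\mu$ on $[-1,1]$:*

*(a) $J(\hat f)\le Ck^4e^{-c\sigma\sqrt k}$;*

*(b) some $\theta$ satisfies $\operatorname{osc}_{[-2,2]}(f_\theta-\log p)\le Ck^2e^{-c\sigma\sqrt k}$;*

*(c) if $k\ge C\sigma^{-6}$ and $D=[-2,2]$, then $\mathrm{TV}(\hat q,p)\le e^{-1/(3\sigma^2)}$.*

The proofs are given in A.4 and A.5.

### 3.3. Discussion

Take $\lambda=0$ and $m=\lceil\sigma^{-4}\rceil$ frequencies below $c\sigma^{-2}$. For the three points of Theorem 1(a), the model contains an accurate density, and the estimator reaches Fisher divergence $e^{-c/\sigma}$. Yet its output misses two of the three points.

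The following heuristic explains the exponent. Two separated data points give the score a complex pole at distance of order $\sigma^2$ from the real line. This pole leaves an approximation error of size $e^{-c\sigma\sqrt k}$ in $L^2(p)$. Least squares spreads the error along the line, with local size about $e^{-c\sigma\sqrt k}/\sqrt{p(x)}$. In a wider gap between the data, $p(x)$ is as small as $e^{-c'/\sigma^2}$. The oscillations there disappear only when $\sigma\sqrt k$ reaches order $\sigma^{-2}$.

The Gaussian damping does not prevent this, because combinations of low frequencies can oscillate rapidly on a bounded interval.

Atoms are not essential. For fixed $\sigma$, frequencies, $\lambda$ and $D$, the fit is weakly continuous in $\mu$. The failure therefore persists for mixtures of sufficiently narrow uniform densities, and with high probability for large samples from them.

## 4. Results for Two Feature Maps

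### 4.1. Random features of the Gaussian kernel

**Corollary 1.** *Fix a length scale $L>0$ and take $D=[-2,2]$. Let the frequencies be the absolute values of $m\le e^{1/\sigma}$ independent $\mathcal N(0,L^{-2})$ variables. With probability tending to one as $\sigma\to0$, the following holds for all $\lambda\ge0$.*

*(a) If $m\le c\sigma^{-6}$ or $\lambda\ge\exp(-c\sigma^{-6}\log\frac1\sigma)$, then $\sup_\mu\mathrm{TV}(\hat q,p)\ge0.6$.*

*(b) If $m\ge C\sigma^{-6}$ and $\lambda\le\exp(-C\sigma^{-6}\log\frac1\sigma)$, then $\sup_\mu\mathrm{TV}(\hat q,p)\le e^{-1/(3\sigma^2)}$.*

### 4.2. A high-frequency grid

**Proposition 1.** *Let $\sigma\le c$, $m=\lceil40\sigma^{-4}\rceil$, $w_j=\pi j/20$, $\lambda\le e^{-8/\sigma^2}$ and $D=[-2,2]$. Then $\mathrm{TV}(\hat q,p)\le e^{-1/(3\sigma^2)}$ for every $\mu$ on $[-1,1]$.*

Frequencies far above $1/\sigma$ therefore save a factor of order $\sigma^{-2}$, although their damping factors are tiny. Both results are proved in A.6.

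## 5. Conclusion

On the line, with sine–cosine features of frequency at most $c/\sigma$ and a ridge fixed in advance, denoising score matching needs of order $\sigma^{-6}$ features to recover every smoothed distribution of data in $[-1,1]$. Up to logarithms, this is the cube of a number that suffices to make its loss small.

The constants are not optimized. The data set in Theorem 1(b) depends on the effective degree, so that statement does not cover a ridge chosen from the data. Independent random phases, higher dimensions and the optimal count for unrestricted frequencies remain open.

## Appendix A. Technical Results

### A.1. Notation and basic estimates

Throughout the appendix we measure length in units of $\sigma$. The noise then has the standard normal density $\gamma$, and the ridge becomes $\lambda\sigma^2$. The rescaled frequencies are bounded by a number $\Omega$, and the data lie in $[-T,T]$ with $T\le1/\sigma$.

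We write $\|\cdot\|_p$ and $\|\cdot\|_\gamma$ for the norms of $L^2(p)$ and $L^2(\gamma)$. The real polynomials of degree at most $n$ form the space $\mathcal P_n$.

For independent $Y\sim\mu$ and $Z\sim\gamma$,
$$s(x)=-\mathbb E[Z\mid Y+Z=x]=-x+u(x),\qquad u(x)=\mathbb E[Y\mid Y+Z=x].$$
Hence $\|s\|_p\le1$ and $|u|\le T$. Also $0\le u'\le T^2$, since $u'$ is the conditional variance of $Y$.

Let $V=\{f_\theta'\}$, with the seminorm $[f_\theta']=\sigma\sqrt\lambda\,|\theta|$. The fitted score $\hat s=\hat f'$ minimizes $\|s-v\|_p^2+[v]^2$ over $V$. Comparison with $v=0$ and the normal equations give
$$\|s-\hat s\|_p^2+[\hat s]^2\le1,\qquad|\langle s-\hat s,v\rangle_p|\le[v]\quad(v\in V).\tag{1}$$

Let $h_n$ be the orthonormal Hermite polynomials, so that $h_n'=\sqrt n\,h_{n-1}$. Then $\|G'\|_\gamma\le\sqrt n\|G\|_\gamma$ for $G\in\mathcal P_n$. Expanding $h_n(x+y)$ in powers of $y$ gives
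$$\|h_n\|_p\le e^{T\sqrt n}.\tag{2}$$
For $0<t<1$, Mehler's formula [20] reads
$$\sum_jt^j|h_j(x+\mathrm iy)|^2=(1-t^2)^{-1/2}\exp\Big(\frac{tx^2}{1+t}+\frac{ty^2}{1-t}\Big).$$
Take $t=\exp(-|y|/\sqrt n-1/n)$ and apply Cauchy–Schwarz. For $n\ge1$ this gives
$$|G(x+\mathrm iy)|\le2n^{1/4}e^{x^2/4+\sqrt n|y|}\,\|G\|_\gamma\qquad(G\in\mathcal P_n).\tag{3}$$

### A.2. The ridge acts as a degree cutoff

**Lemma 1.** *Put $\tau_n=\sigma\sqrt{\lambda\,n!}/\nu_n$. The space $V$ has a basis $e_0,\dots,e_{2m-1}$ with the following properties. If $v=\sum_{n<2m}\alpha_ne_n=\sum_{n\ge0}g_nh_n$, then $[v]^2=\sum\tau_n^2\alpha_n^2$ and*
$$g_n=\sum_{l\ge0}t_{n,l}\,\alpha_{n-2l}\quad(n\ge0),\qquad\alpha_n=\sum_{l\ge0}t'_{n,l}\,g_{n-2l}\quad(n<2m).$$
*Here $t_{n,0}=t'_{n,0}=1$ and $|t_{n,l}|,|t'_{n,l}|\le\Omega^{2l}/l!$, and terms with an index out of range are zero. Moreover, $\tau_{n+1}\ge\tau_n\sqrt{n+1}/\Omega$.*

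*Proof.* Writing sines and cosines as exponentials represents each $v=f_\theta'$ uniquely as
$$v(x)=\int\varphi(w)\,e^{w^2/2+\mathrm iwx}\,\Lambda(dw),\qquad\varphi(-w)=\overline{\varphi(w)},\qquad\|\varphi\|_{L^2(\Lambda)}=|\theta| .$$
The Hermite coefficients of $v$ are $g_n=\mathrm i^n\int\varphi\,w^n\,d\Lambda/\sqrt{n!}$.

Let $\pi_n$ be the monic orthogonal polynomials of $\Lambda$. They have norm $\nu_n$, and their zeros are symmetric and lie in $[-\Omega,\Omega]$. Define $e_n$ by $\varphi=\mathrm i^{-n}\sqrt{n!}\,\pi_n/\nu_n^2$. Orthogonality gives the formula for $[v]$. The bound $\nu_{n+1}\le\|w\pi_n\|_{L^2(\Lambda)}\le\Omega\nu_n$ gives the growth of $\tau_n$.

For $|\zeta|>\Omega$, orthogonality also gives
$$\pi_n(\zeta)\int\frac{\pi_n(w)}{\zeta-w}\,d\Lambda=\int\frac{\pi_n(w)^2}{\zeta-w}\,d\Lambda .$$
Let $x_j$ be the positive zeros of $\pi_n$, and put $z=1/\zeta$. Then
$$\sum_{l\ge0}\frac{z^l}{\nu_n^2}\int\pi_n\,w^{n+l}\,d\Lambda=\prod_{j=1}^{\lfloor n/2\rfloor}\frac1{1-x_j^2z^2}\int\frac{\pi_n^2/\nu_n^2}{1-w^2z^2}\,d\Lambda .$$
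The right side is even in $z$ and is dominated coefficientwise by $(1-\Omega^2z^2)^{-\lfloor n/2\rfloor-1}$. So $e_n$ is $h_n$ plus a combination of the $h_{n+2l}$ with $l\ge1$. The coefficient of $h_{n+2l}$ has modulus at most
$$\binom{\lfloor n/2\rfloor+l}{l}\Omega^{2l}\sqrt{\frac{n!}{(n+2l)!}}\le\frac{\Omega^{2l}}{l!}\prod_{j=1}^l\frac{n/2+j}{\sqrt{(n+2j)(n+2j-1)}}\le\frac{\Omega^{2l}}{l!}.\tag{4}$$

Conversely, $\alpha_n=\mathrm i^n\int\varphi\,\pi_n\,d\Lambda/\sqrt{n!}$. The coefficient of $w^{n-2l}$ in $\pi_n$ has modulus at most $\binom{\lfloor n/2\rfloor}{l}\Omega^{2l}$. Applying (4) with $n-2l$ in place of $n$ bounds $t'_{n,l}$. ∎

**Proposition 2.** *Choose $\rho$ so that $\beta=e^{T/\sqrt{k+1}}/\rho\le1/2$. For an integer $\delta\ge1$, put*
$$\eta=3\,e^{2\rho^2\Omega^2+T\sqrt k}\,\beta^{\delta-1}.$$

*(a) Every $v\in V$ is within $\eta(\|v\|_\gamma+[v])$ of $\mathcal P_{k+\delta}$ in $L^2(p)$.*

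*(b) For every $G\in\mathcal P_{k-\delta}$, some $v\in V$ satisfies $\|v-G\|_p+[v]\le\eta\|G\|_\gamma$.*

*Proof.* Put $K=e^{\rho^2\Omega^2}$ and $|g|_*^2=\sum_ng_n^2\rho^{2(n-k)}$. Summing over diagonals shows that both maps of Lemma 1 have norm at most $K$, in $\ell^2$ and in $|\cdot|_*$.

Next, $\tau_{n+j}\ge\tau_n\sqrt{j!}\,\Omega^{-j}\ge\tau_n\rho^j/K$. The definition of $k$ therefore gives
$$\tau_n\le K\rho^{n-k+1}\quad(n<k),\qquad\tau_n\ge\rho^{n-k}/K\quad(k\le n<2m).$$
For $n\ge k$ we have $\sqrt n\le\sqrt k+(n-k)/\sqrt{k+1}$. So (2) implies, for $j\ge0$,
$$\Big\|\sum_{n\ge k+j}g_nh_n\Big\|_p\le2e^{T\sqrt k}\beta^j|g|_* .\tag{5}$$

For (a), split the sum defining $|\alpha|_*$ at $n=k$. This gives $|\alpha|_*\le K(\|v\|_\gamma+[v])$. Now use $|g|_*\le K|\alpha|_*$ and (5).

For (b), compute $\alpha_0,\dots,\alpha_{k-1}$ from the Hermite coefficients of $G$ by the second formula of Lemma 1. Let $v=\sum_{n<k}\alpha_ne_n$. By triangularity, $v$ and $G$ have the same first $k$ Hermite coefficients. Moreover,
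$$|\alpha|_*\le K\rho^{-\delta}\|G\|_\gamma,\qquad|g|_*\le K|\alpha|_*,\qquad[v]\le K\rho|\alpha|_* .$$
Apply (5) with $j=0$ and use $1/\rho\le\beta$. ∎

### A.3. The residual spreads into the gap

**Proposition 3.** *There are absolute constants $\varepsilon\in(0,10^{-3})$ and $T_0$ with the following property. Let*
$$T\ge T_0,\qquad\varepsilon^{-4}T^2\le k\le\varepsilon^4T^6,\qquad\ell=\varepsilon T,\qquad\delta=\lceil\varepsilon T\sqrt k\rceil ,$$
*and let $\mu$ be uniform on $\{-\ell,0,T\}$. Suppose that $S\in\mathcal P_{k+\delta}$, that $\|S\|_p\le T^2$, and that $r=s-S$ is orthogonal to $\mathcal P_{k-\delta}$ in $L^2(p)$. Then $F(x)=\int_0^xS$ satisfies*
$$\sup_{|x|\le3\ell}|F(x)|\le e^{\varepsilon T^2},\qquad\int_{3\ell}^{T/4}F_+\ge e^{3\varepsilon T^2}.$$

*Proof.* Write $X\lesssim Y$ if $X\le e^{C\varepsilon T^2}Y$ for $T\ge T_0(\varepsilon)$, where $C$ does not depend on $\varepsilon$. This notation absorbs fixed powers of $T$ and $k$. We choose $\varepsilon$ at the end.

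We have $p=\gamma M/3$ and $u=M'/M$, where
$$M(z)=1+e^{-\ell z-\ell^2/2}+e^{Tz-T^2/2}.$$
For $|z|\le T/4+2$, both $|M(z)|\lesssim1$ and $|M'(z)|\lesssim1$.

Let $P_j$ be the orthonormal polynomials of $p$, with positive leading coefficients. Since $\gamma\le3p$, (3) gives, for $G=S$ and for $G=P_j$ with $j\le2k$,
$$(|G|+|G'|+|G''|)(x+\mathrm iy)\le T^Ce^{x^2/4+\sqrt{2k}|y|}.\tag{6}$$
This proves the first assertion. Suppose that the second fails, so that $\int_{3\ell}^{T/4}F_+\lesssim1$.

*Step 1: localized polynomials.* Let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $\lfloor k/20\rfloor$. Put
$$\chi(y)=\frac{\mathrm{Ch}(1+(\ell^2-y^2)/k)}{\mathrm{Ch}(1+\ell^2/k)},\qquad E(y)=\sum_{j=0}^{\lceil T^2\rceil}\frac{(y^2/2)^j}{j!}.$$
Then $\deg\chi\le k/10$, $\chi(0)=1$, and $0<\chi\le1$ on $[-\ell,\ell]$. Markov's inequality for polynomials gives $|\chi'|\le k^2/\ell$ on this interval, so $\int_{-\ell}^\ell\chi\ge\ell/k^2$.

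The denominator of $\chi$ is at least $\frac12e^{\ell\sqrt k/21}\ge e^{10T^2}$. For $|y|\ge\ell$, the numerator has modulus at most $\max(1,2y^2/k)^{k/20}\le e^{y^2/20}$. Also $1\le E(y)\le10^{\lceil T^2\rceil}e^{y^2/20}$ and $\int e^{0.3y^2}p\le Ce^{0.75T^2}$. Hence
$$\big\|\chi(\cdot-t)\,E\,\mathbf 1_{|\cdot-t|\ge\ell}\big\|_p\le e^{-6T^2}\qquad(|t|\le T).\tag{7}$$

*Step 2: $r$ is small on an interval.* Let $\chi_0=\chi\mathbf 1_{[-\ell,\ell]}$ and
$$X(y)=\frac{\int_0^{T/5}\chi_0(y-t)\,dt}{\int\chi_0},\qquad W=XEp .$$
The function $X$ is supported in $[-\ell,T/4]$. It equals $1$ on $[\ell,T/5-\ell]$ and is nonincreasing on $[\ell,\infty)$. Since $E\le e^{y^2/2}$ and $|E'|\le|y|E$, we have $W\lesssim1$ and $|W'|\lesssim1$.

The residual $r$ is orthogonal to each $\chi(\cdot-t)E$. By (7), $|\int rW|\le1$. Since $|s|\le2T$ on the support of $W$, integration by parts gives $|\int FW'|\lesssim1$.

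On $[0,T/4]$ we have $M\le3$ and $M'\le-e^{-\varepsilon T^2}$. Therefore
$$\frac{(Ep)'}{Ep}=\frac{E'}E-y+u\le u\le-\tfrac13e^{-\varepsilon T^2}.$$
On the same interval $E\ge\frac12e^{y^2/2}$, by Markov's inequality for a Poisson variable of mean $y^2/2$. It follows that $W'\le0$ on $[3\ell,T/4]$, and that $-W'\gtrsim1$ on $I=[T/10,T/6]$. Consequently
$$\int_IF_-\lesssim\Big|\int FW'\Big|+\int_{-\ell}^{3\ell}|FW'|+\int_{3\ell}^{T/4}F_+|W'|\lesssim1 ,$$
and so $\int_I|F|\lesssim1$.

Taylor's formula and the equivalence of norms on $\mathcal P_2$ give
$$t|F'(x)|+t^2|F''(x)|\le C\Big(t^{-1}\int_x^{x+t}|F|+t^3\sup_{[x,x+t]}|F'''|\Big).$$
Take $t=e^{-\kappa T^2}$ with $\kappa=1/1600$, so that $t^{-4}\le e^{x^2/4}$ on $I$. Using (6) and the bounds on $u$ and $u'$, we obtain
$$|r(x)|+|r'(x)|\lesssim e^{-\kappa T^2}e^{x^2/4}\qquad(T/10\le x\le T/6-1).\tag{8}$$

*Step 3: two slowly varying amplitudes.* Write the three-term recurrence as $yP_j=a_{j+1}P_{j+1}+b_jP_j+a_jP_{j-1}$. Define
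$$B_j(z)=\int\frac{r(z)-r(y)}{z-y}P_j(y)p(y)\,dy,\qquad A_j=MB_j .$$
The functions $A_j$ are entire, because $Mr=M'-(z+S)M$ is entire.

Put $n=k-\delta$. The Christoffel–Darboux formula [20] states that
$$\sum_{j<n}P_j(z)P_j(y)=a_n\frac{P_n(z)P_{n-1}(y)-P_{n-1}(z)P_n(y)}{z-y}.$$
Multiply it by $M(z)(r(z)-r(y))p(y)$ and integrate in $y$. By orthogonality,
$$Mr=a_n(P_nA_{n-1}-P_{n-1}A_n).\tag{9}$$
We claim that
$$|A_{n-1}(z)|+|A_n(z)|\lesssim1\qquad(|z|\le T/4).\tag{10}$$

For $j\ge k+\delta$, the polynomial part of $r$ drops out of $B_j$, leaving
$$A_j(z)=\int\frac{M'(z)-u(y)M(z)}{z-y}P_j(y)p(y)\,dy .$$
The numerator is entire in $z$ and vanishes at $z=y$. The quotient is therefore $\lesssim1$ for $|z|\le T/4$, uniformly in real $y$. For $|z-y|\ge1$ this is immediate, and for $|z-y|<1$ it follows from the maximum principle. Thus $|A_j|\lesssim1$ for these $j$.

To descend to $j=n-1$, we estimate the recurrence coefficients by Freud's method [21]. Integrating $(P_j^2p)'$ and $(P_jP_{j-1}p)'$ over the line gives
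$$b_j=\int uP_j^2\,p,\qquad a_j-\frac j{a_j}=\int uP_jP_{j-1}\,p .$$
Hence $|b_j|\le T$ and $|a_j-\sqrt j|\le T$. For $j\ge1$, the definition of $B_j$ gives
$$a_jA_{j-1}=(z-b_j)A_j-a_{j+1}A_{j+1}+\langle r,P_j\rangle_p\,M .$$
For $n\le j\le k+\delta$, the linear part of the map $(A_j,A_{j+1})\mapsto(A_{j-1},A_j)$ is thus a rotation by a right angle plus a matrix of norm at most $CT/\sqrt k$. The inhomogeneous term is $\lesssim1$. There are $2\delta+1$ steps, and $(1+CT/\sqrt k)^{2\delta+1}\lesssim1$. This proves (10).

*Step 4: both amplitudes are small on an interval.* Let $x\in I'=[T/9,T/7]$ and $j\in\{n-1,n\}$. Then
$$B_j(x)=\int\frac{r(x)P_j(y)-r(y)P_j(x)}{x-y}\,\chi(y-x)\,p(y)\,dy .\tag{11}$$
Indeed, the two integrands for $B_j(x)$ differ by $p(y)$ times
$$r(x)P_j(y)\frac{1-\chi(y-x)}{x-y}-r(y)\frac{P_j(y)-P_j(x)\chi(y-x)}{x-y}.$$
Both fractions are polynomials in $y$ of degree less than $j$, so both terms integrate to zero.

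For $|y-x|\le\ell$ we have $|y^2-x^2|\le\varepsilon T^2$. By (6), (8) and the mean value theorem, the fraction in (11) is then $\lesssim e^{-\kappa T^2}e^{x^2/2}$, while $p(y)\lesssim e^{-x^2/2}$. The range $|y-x|\ge\ell$ contributes at most $e^{-5T^2}$, by (6), (7) and Cauchy–Schwarz. Therefore
$$|A_{n-1}|+|A_n|\lesssim e^{-\kappa T^2}\qquad\text{on }I'.\tag{12}$$

*Step 5: a contradiction near a pole of the score.* We use the two-constants theorem [22]. If a holomorphic function is bounded by $H$ on a disc and by $He^{-t}$ on a segment inside it, then it is bounded by $He^{-t\omega(z)}$ at $z$. Here $\omega(z)$ is the harmonic measure of the segment in the slit disc.

Take the disc $|z|\le T/4$ and the segment $I'$. By scaling, $\omega(z)\ge\omega_0$ for $|z|\le T/20$, with an absolute constant $\omega_0>0$. Let
$$z_0=-\ell/2+\mathrm i\pi/\ell .$$
By (10) and (12), $|A_{n-1}(z_0)|+|A_n(z_0)|\lesssim e^{-\kappa\omega_0T^2}$.

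The assumption $k\le\varepsilon^4T^6$ means that $\sqrt k/\ell\le\varepsilon T^2$. So (6) shows that $S$, $P_{n-1}$ and $P_n$ all have modulus $\lesssim1$ at $z_0$. Now (9) gives
$$|(Mr)(z_0)|\le e^{(C\varepsilon-\kappa\omega_0)T^2}.$$

On the other hand, $e^{-\ell z_0-\ell^2/2}=-1$. Thus $|M(z_0)|\le e^{-T^2/2}$ and $M'(z_0)=\ell+TM(z_0)$. From $Mr=M'-(z+S)M$ we get
$$|(Mr)(z_0)|\ge\ell-e^{(C\varepsilon-1/2)T^2}.$$
These two bounds contradict each other when $\varepsilon$ is a small enough absolute constant and $T$ is large. ∎

### A.4. Proof of Theorem 1

**Three-point data.** Let $T,k,\ell,\delta,\mu$ be as in Proposition 3, enlarging $T_0$ as needed. Put $\rho=e^{1+6/\varepsilon}$ and assume $\Omega\le T/\rho$. In Proposition 2 we then have $\beta\le e^{-6/\varepsilon}$ and $\delta-1\ge\varepsilon T\sqrt k/2$. Hence
$$\eta\le3e^{2T^2-2T\sqrt k}\le e^{-T^2}.$$

Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j$ in $L^2(p)$. By (1), Proposition 2(a) and $\gamma\le3p$, we have $\|\hat s-\Pi_{k+\delta}\hat s\|_p\le C\eta$. For $G\in\mathcal P_{k-\delta}$, take $v$ from Proposition 2(b). Then (1) gives
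$$|\langle s-\hat s,G\rangle_p|\le\|G-v\|_p+[v]\le C\eta\|G\|_p .$$
So the polynomial
$$S=\Pi_{k+\delta}\hat s+\Pi_{k-\delta}(s-\hat s)$$
satisfies $\|S-\hat s\|_p\le C\eta$ and all the hypotheses of Proposition 3. Since $\int_{-T}^T1/p\le CTe^{T^2/2}$, Cauchy–Schwarz gives $|\hat f-\hat f(0)-F|\le1$ on $[-T,T]$.

By Proposition 3, Jensen's inequality and $e^F\ge e^{F_+}-1$,
$$\int_{3\ell}^{T/4}e^F\ge\exp(e^{2\varepsilon T^2}),\qquad\int_{-3\ell}^{3\ell}e^F\le6\ell\exp(e^{\varepsilon T^2}).$$
The first interval lies in the convex hull of the data. Hence
$$\hat q([-3\ell,3\ell])\le\exp(-e^{\varepsilon T^2}).\tag{13}$$
As $p([-3\ell,3\ell])\ge0.65$, we also have $\mathrm{TV}(\hat q,p)\ge0.6$.

**Part (a).** Take $T=1/\sigma$ in (13). For the Wasserstein bound, return to the original units and use the 1-Lipschitz function $\min\{\operatorname{dist}(x,\{-\varepsilon,0\}),2\varepsilon\}$. Its mean is $2\varepsilon/3$ under $\mu$ and at least $5\varepsilon/3$ under $\hat q$.

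**Part (b).** Here we may take $\Omega=c$. Let $k_0=\lceil\max(\varepsilon^{-8},\varepsilon^{-4}T_0^2)\rceil$. If $k\ge k_0$, the preceding argument applies with $T=\min(1/\sigma,\varepsilon^2\sqrt k)$.

If $k<k_0$, put $N=100(k_0+3)$. Let $\mu$ be uniform on the points $y_j=10^4j$ for $0\le j\le N$, so that $T=10^4N$ is an absolute constant. Apply Proposition 2(a) with $\rho=1/c$ and $\delta=2$. Then $\eta\to0$ as $c\to0$, and $\gamma\le(N+1)p$. For small $c$, the function $\hat f$ is therefore within $1$ of a polynomial of degree at most $k_0+2$ on $[0,T]$.

This polynomial is monotone on at least $N-k_0-2$ of the disjoint cells $(y_j-5000,y_j+5000)$ with $0<j<N$. In each such cell, the interval $[y_j-3,y_j+3]$ carries at most a fraction $6e^2/4997<0.01$ of the cell's $\hat q$-mass. The union of these intervals has $p$-mass at least $0.98$. Thus $\mathrm{TV}(\hat q,p)\ge0.6$.

**Gaussian base density.** Its score is a linear function with $L^2(p)$ norm at most $CT$. The fitted score is this linear function plus an element of $V$. The estimates derived from (1) therefore change by a factor $CT$, and the linear function belongs to $\mathcal P_{k+\delta}$. Both arguments then apply with $\log\hat q$ in place of $\hat f$. ∎

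### A.5. Proof of Theorem 2

Let $T=1/\sigma$ and $M(z)=\int e^{zy-y^2/2}\mu(dy)$. In the strip $|\operatorname{Im}z|\le1/T$,
$$\operatorname{Re}M(z)\ge\cos(1)\,M(\operatorname{Re}z),\qquad|M'(z)|\le T\,M(\operatorname{Re}z).$$
So $u=M'/M$ is analytic there and $|u|\le2T$.

Suppose a function is analytic and bounded by $H$ in the Bernstein ellipse of parameter $\varrho$ around an interval. Then it is within $2H\varrho^{-n}/(\varrho-1)$ of $\mathcal P_n$ on that interval [23, Theorem 8.2]. Apply this to $u$ on $[-\sqrt k,\sqrt k]$, with $\varrho=1+1/(T\sqrt k)$ and $n=\lfloor k/20\rfloor$. Subtracting $x$ gives $G\in\mathcal P_n$ with
$$\sup_{|x|\le\sqrt k}|s-G|\le k^{3/2}e^{-c\sqrt k/T}.\tag{14}$$

For $|x|\ge\sqrt k$, Chebyshev's growth bound gives
$$|G(x)|\le Ck^{3/2}(2|x|/\sqrt k)^n\le Ck^{3/2}e^{x^2/20}.$$
In this range $p(x)$ and $\gamma(x)$ are at most $e^{-x^2/8}$, because $\sqrt k\ge2T$. Therefore $\|s-G\|_p\le Ck^{3/2}e^{-c\sqrt k/T}$ and $\|G\|_\gamma\le Ck^{3/2}$.

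Apply Proposition 2(b) with $\rho=e^5$, $\Omega\le T/\rho$ and $\delta=\lceil k/2\rceil+1$. Then $\eta\le3e^{-k}$, so some $v\in V$ satisfies
$$\|v-G\|_p+[v]\le Ck^{3/2}e^{-k}.\tag{15}$$
By optimality of $\hat s$,
$$\|s-\hat s\|_p\le\|s-v\|_p+[v]\le Ck^{3/2}e^{-c\sqrt k/T}.\tag{16}$$
In the original units $J(\hat f)=\frac12T^2\|s-\hat s\|_p^2$, which proves (a).

On $[-2T,2T]$ we have $p\ge\gamma(3T)$. So for every $g$,
$$\int_{-2T}^{2T}|g|\le C\sqrt T\,e^{9T^2/4}\|g\|_p .\tag{17}$$
Since $9T^2/4\le9k/16$, part (b) follows from (14), (15) and (17), with $f_\theta'=v$.

If $k\ge CT^6$ for a large enough $C$, then (16) and (17) give $\operatorname{osc}_{[-2T,2T]}(\hat f-\log p)\le e^{-T^2}$. The $p$-mass outside this interval is at most $2e^{-T^2/2}$. This proves (c). ∎

### A.6. Proofs for Section 4

**Proof of Corollary 1.** By a union bound, the rescaled frequencies are at most $c$ with probability tending to one. Then $\nu_n\le1$, so $k\ge1$ implies $(k-1)!\le1/(\lambda\sigma^2)$. Together with $k\le2m$, this reduces part (a) to Theorem 1(b).

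For (b), let $N=\lceil C_1\sigma^{-6}\rceil$, where $C_1$ is the constant of Theorem 2(c). Split the independent draws into $\lfloor m/N\rfloor$ blocks of size $N$. Call a block good if its rescaled frequencies, together with $0$, are pairwise at least $\Delta=\sigma^{14}$ apart.

The rescaled frequencies have density at most $L/\sigma$, so a block is bad with probability $O(L\sigma)$. By Markov's inequality, at least $m/(4N)$ blocks are good with probability tending to one.

By Lagrange interpolation, a monic polynomial of degree $N-1$ has modulus at least $\Delta^{N-1}/N$ at some point of each good block. That point has $\Lambda$-mass at least $\Delta^2/(2em)$. Hence
$$\nu_{N-1}^2\ge\frac{\Delta^{2N}}{8eN^3}.$$
So $\tau_{N-1}\le1$ whenever $\lambda\le\exp(-40N\log\frac1\sigma)$. Since $\Omega\le1$, the sequence $\tau_n$ is nondecreasing, and thus $k\ge N$. Now apply Theorem 2(c). ∎

**Proof of Proposition 1.** Let $T=1/\sigma$. By A.5, $g=\log p$ is analytic in the strip $|\operatorname{Im}z|\le1/T$, where $|g(z)|\le C(T^2+|z|^2)$. Put
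$$X(z)=\int_{-9T}^{9T}\gamma(z-t)\,dt,\qquad\tilde g(z)=\sum_{n\in\mathbb Z}(gX)(z+40Tn).$$
Gaussian tail bounds give $|\tilde g|\le CT^2$ in the strip. They also give $|\tilde g-g|\le e^{-7T^2}$ in the part of the strip with $|\operatorname{Re}z|\le5T+1$. Cauchy's estimate and the Gaussian tail of $p$ outside $[-5T,5T]$ then yield
$$\|\tilde g'-s\|_p\le CT^3e^{-4T^2}.$$

The Fourier coefficient of $\tilde g$ at frequency $\pi j/(20T)$ has modulus at most $CT^2e^{-\pi|j|/(20T^2)}$. Keep the terms with $1\le|j|\le m$. This gives $f_\theta$ with $\|f_\theta'-s\|_p\le CT^3e^{-4T^2}$, and $|\theta|^2\le CmT^4$ by Parseval's identity.

By optimality, $\|s-\hat s\|_p\le CT^4e^{-4T^2}$. The conclusion follows from (17), as in Theorem 2(c). ∎
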